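# Two-sided estimates for the moments and tail averages of U-statistics of order two of i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with values in an arbitrary measurable space, and let $h$ be a symmetric integrable kernel. We determine the averaged quantiles of $\bigl|\sum_{i\ne j}h(\xi_i,\xi_j)\bigr|$, up to universal factors in their value and in the logarithm of their level. For $p\ge2$ and $h\in L_p$ we also determine its $L_p$-norm, up to a factor independent of $p$, $n$, $h$ and the distribution. The main term is the supremum of the integral of $h$ over a set of laws of a single pair, defined by conditions on density, entropy and mutual information. As an application we estimate from both sides the number of edges spanned by $n$ random vertices of an arbitrary measurable graph.*

## 1. Introduction.

Major [11] studied $\sup_f\sum_{j\le n}f(\xi_j)$ over an $L_1$-dense class of functions with $|f|\le1$ and $E|f(\xi_1)|\le\rho\le n^{-200}$. He proved that its tail decreases like $\rho^{cu}$ once $u$ exceeds a multiple of the exponent of the class. Talagrand's concentration inequality does not give the factor $\log\frac1\rho$ in this exponent.

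Suprema of partial sums are a basic tool in the estimation of U-statistics [4, 10], and the general inequalities for U-statistics lose similar Poissonian factors. For ordinary sums, Latała's moment formula [7] has no such loss for any distribution. The goal of this paper is a result of the same precision for U-statistics of order two.

Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent with distribution $\mu$ on a measurable space $(X,\mathcal X)$. For a symmetric kernel $h\in L_1(\mu\times\mu)$ put
$$U=\sum_{i\ne j}h(\xi_i,\xi_j).$$
The letters $c,C$ denote positive universal constants. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

The *tail average* of a random variable $Z$ at level $e^{-t}$ is
$$T_t(Z)=\sup\{E|Z|\varphi:\ 0\le\varphi\le e^t,\ E\varphi\le1\}=\min_{a\ge0}\bigl(a+e^tE(|Z|-a)_+\bigr).\tag{1.1}$$
This is the average of the quantiles of $|Z|$ over the top fraction $e^{-t}$ of its distribution. It is a norm, and conditional expectations do not increase it. It satisfies $P(|Z|>T_t(Z))\le e^{-t}$ and $T_t(Z)\le e^{t/p}\|Z\|_p$.

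Write $D(\cdot\|\cdot)$ for relative entropy. A probability measure $\nu$ on $X\times X$ with a density with respect to $\mu\times\mu$ has marginals $\nu_1,\nu_2$ and mutual information $I(\nu)=D(\nu\|\nu_1\times\nu_2)$. Its conditional laws given the first and the second coordinate are denoted by $\nu(\cdot|x)$ and $\nu(\cdot|y)$.

**Definition of admissible measures.** *Let $t\ge1$. A probability measure $\nu$ on $X\times X$ with density $f$ with respect to $\mu\times\mu$ is called $t$-admissible if*

(a) $f\le e^t$;

(b) $nD(\nu(\cdot|x)\|\mu)\le t$ *and* $nD(\nu(\cdot|y)\|\mu)\le t$ *for $\nu$-almost all $(x,y)$;*

(c) $n^2I(\nu)\le t$.

Define
$$M_t=n^2\sup\left\{\left|\int h\,d\nu\right|:\ \nu\text{ is $t$-admissible}\right\},\qquad R_p=\left(n\int E\Bigl|\sum_{j=1}^nh(x,\xi_j)\Bigr|^p\mu(dx)\right)^{1/p}.$$
The quantity $R_p$ involves only ordinary sums of i.i.d. random variables, so it can be evaluated by means of [7]. The main result is the following.

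**Theorem 1.** *For every $n\ge2$, every $\mu$ and every symmetric $h\in L_1(\mu\times\mu)$,*
$$T_{t/4}(U)\lesssim M_t\lesssim T_{112t}(U)\qquad\text{for all }t\ge1.\tag{1.2}$$
*If $p\ge2$ and $h\in L_p(\mu\times\mu)$, then*
$$\|U\|_p\asymp M_p+R_p.\tag{1.3}$$
*In particular $P(|U|>CM_t)\le e^{-t/4}$. Conversely, if $p\ge2$ and $R_{2p}\le AM_p$, then $P(|U|\ge cM_p)\ge e^{-C(A)p}$, where $C(A)$ depends only on $A$.*

The kernel need not be bounded, non-negative or degenerate. Subtracting a constant from it gives the corresponding result for $U-EU$.

The conditions have a simple meaning. An event of probability $e^{-t}$ can spend entropy $t/n$ on each sample point, and it can create mutual information $t/n^2$ in each pair.

It is essential that (b) concerns the conditional laws and not only the marginals. For example, let $h$ be the indicator of $B\times B$, where $n\mu(B)=e^{-t/3}$. Then $T_{112t}(U)\lesssim1$. But for large $t$ and $n\to\infty$, the conditions on the marginals together with (a) and (c) would allow $n^2\nu(B\times B)$ to be of order $t/\log t$.

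For indicator kernels the formula can be made more explicit. Let $\Gamma\subset X\times X$ be symmetric and measurable, and let $h=1_\Gamma$. Then $U$ is twice the number of edges of the graph $\Gamma$ spanned by the sample. For $0<\alpha,\alpha'\le1$ put
$$\beta(\alpha,\alpha')=\sup\int_\Gamma\varphi(x)\psi(y)\,\mu(dx)\mu(dy),$$
where the supremum is over probability densities $\varphi\le1/\alpha$ and $\psi\le1/\alpha'$. For non-atomic $\mu$ this is the largest edge density between two sets of measure $\alpha$ and $\alpha'$. For integers $1\le k,l\le n$ define
$$\lambda_p(k,l)=kl\,\beta\Bigl(\frac kne^{-p/k},\frac lne^{-p/l}\Bigr),\qquad N_p=\max_{k,l}\ \min\left(kl,\ \frac p{\log(1+p/\lambda_p(k,l))}\right).$$

**Theorem 2.** *Let $h=1_\Gamma$ with $(\mu\times\mu)(\Gamma)>0$, and let $p\ge6$. Then*
$$1+\|U\|_p\asymp1+N_p+R_p.\tag{1.4}$$
*Suppose in addition that all sections $\{y:(x,y)\in\Gamma\}$ have the same measure. Then $R_p$ can be omitted from (1.4), and*
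$$P(U>CN_p)\le e^{-p},\qquad P(U\ge cN_p)\ge e^{-Cp},\tag{1.5}$$
*the second inequality under the condition $N_p\ge C$.*

The second part covers, for instance, random geometric graphs with uniformly distributed vertices on spheres, tori and Hamming cubes. The constants depend neither on the dimension nor on the radius.

As an example, let $\mu$ be uniform on $n^2$ points, let $\Gamma$ be the diagonal, and let $6\le p\le\sqrt n$. For $k\le l$ we have $\lambda_p(k,l)\asymp\min(kl,\frac kne^{p/l})$. This is bounded if $l\ge4p/\log n$, and it is of order $kl$ if $l\le p/(2\log n)$. Hence
$$N_p\asymp\frac p{\log p}+\Bigl(\frac p{\log n}\Bigr)^2.$$
The second term comes from many sample points falling on one place. The first comes from many disjoint coincidences, and it reflects condition (c).

The standard general estimate is that of Giné, Latała and Zinn [4], extended to all orders by Adamczak [1]. For degenerate $h$ it gives
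$$\|U\|_p\lesssim p^{1/2}n\|h\|_2+pn\|h\|_{L_2\to L_2}+p^{3/2}n^{1/2}\sup_x\|h(x,\cdot)\|_2+p^2\|h\|_\infty.$$
It cannot be reversed: for the centred kernel of the example it yields only $p^2$. Two-sided estimates with constants depending on $p$ are known [4, 6]. Two-sided estimates uniform in $p$ are known for quadratic forms under regularity conditions on the variables [8, 12]. Chatterjee and Harel [2] found the precise upper tail rate for the number of edges of geometric graphs in fixed dimension, in a range of radii. I know of no earlier two-sided estimate with universal constants for general kernels. Higher orders and non-identically distributed variables are not treated here.

Theorem 1 will be deduced from its decoupled version. Let $\eta_1,\dots,\eta_n$ be an independent copy of the sample, and put
$$Y=\sum_{i,j=1}^nh(\xi_i,\eta_j).$$

**Theorem 1A.** *Under the conditions of Theorem 1,*
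$$T_{t/4}(Y)\lesssim M_t\lesssim T_{112t}(Y)\qquad\text{for all }t\ge1.\tag{1.6}$$
*If $p\ge2$, $h\in L_p(\mu\times\mu)$ and $1\le t\le p$, then*
$$M_p+R_p\lesssim\|Y\|_p\lesssim(p/t)^2(M_t+R_p).\tag{1.7}$$

Section 2 contains the proof of Theorem 1A. Theorems 1 and 2 are proved in Section 3.

## 2. The proof of Theorem 1A.

We use the standard properties of relative entropy: convexity, the chain rule, data processing, Pinsker's inequality, and superadditivity with respect to a product reference measure. We also use the entropy inequality
$$\int g\,d\kappa\le D(\kappa\|\pi)+\log\int e^g\,d\pi,\quad\text{which implies}\quad\kappa(A)\le\frac{D(\kappa\|\pi)+1}{\log(1/\pi(A))}.\tag{2.1}$$
Put $\Phi(z)=z\log z-z+1$, so that $D(g\pi\|\pi)=\int\Phi(g)\,d\pi$ for a probability density $g$. We have
$$\Phi(z)\le(z-1)^2\quad(z\ge0),\qquad\frac{(z-1)^2}z\le4\Phi(z)\quad(z\ge\tfrac12).\tag{2.2}$$
By convexity, condition (b) implies $nD(\nu_i\|\mu)\le t$ for $i=1,2$.

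The first lemma collects some estimates of Hoffmann-Jørgensen type.

**Lemma 2.1.** *Let $v_1,\dots,v_n$ be i.i.d. centred, Bochner integrable random vectors in a Banach space, with partial sums $S_k$. Let $s>0$ and suppose $T_s(\|S_n\|)\le1$. Let $S_k'$ be the partial sums of the vectors $v_j1_{\{\|v_j\|\le6\}}$. Then*
$$P\bigl(\max_k\|S_k'\|>2\bigr)\le e^{-s},\qquad P(\|S_n'\|>8l)\le e^{-sl}\quad(l=0,1,\dots),\tag{2.3}$$
$$nE\|v_1\|1_{\{\|v_1\|>6\}}\le4e^{-s}\qquad\text{if }s\ge1,\tag{2.4}$$
$$(E\|S_n\|^p)^{1/p}\lesssim(1+p/s)\bigl(1+(nE\|v_1\|^p)^{1/p}\bigr)\qquad\text{for }p\ge1.\tag{2.5}$$

*Proof of Lemma 2.1.* By (1.1), $E(\|S_n\|-1)_+\le e^{-s}$. Let $\tau$ be the first $k$ with $\|S_k\|>2$, and $\tau=\infty$ if there is none. The sequence $(\|S_k\|-1)_+$ is a submartingale, so $P(\tau\le n)\le e^{-s}$. If $\tau=\infty$, no term is truncated. This gives the first part of (2.3).

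Restart the truncated walk each time it has moved by more than 2. A completed piece has norm at most 8. Given the past, the next piece is completed with probability at most $e^{-s}$. This gives the second part.

If $\tau\ge k$ and $\|v_k\|>6$, then $\tau=k$ and $\|S_k\|-1\ge\|v_k\|/2$. Hence optional stopping yields
$$e^{-s}\ge\frac12\sum_{k=1}^nP(\tau\ge k)\,E\|v_1\|1_{\{\|v_1\|>6\}},$$
and (2.4) follows.

By (2.3), $(E\|S_n'\|^p)^{1/p}\lesssim1+p/s$. Let $W$ be the number of terms of norm greater than 6, and let $W_j$ be the same number with $v_j$ left out. The restarting argument also gives $P(W\ge l)\le e^{-sl}$. We have
$$\|S_n-S_n'\|^p\le\sum_j(1+W_j)^{p-1}\|v_j\|^p,$$
where $W_j\le W$ is independent of $v_j$. Taking expectations gives (2.5). Lemma 2.1 is proved.

For $g\in L_1(\mu)$ with $\int g\,d\mu=0$ define
$$\|g\|_{(s)}=T_s\Bigl(\sum_{i=1}^ng(\xi_i)\Bigr).$$
For fixed $n$ and $s$, this norm is equivalent to the $L_1$-norm. The next lemma shows how it controls a change of measure.

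**Lemma 2.2.** *Let $s\ge2$, and let $(\Omega,\pi)$ be a probability space. Let $G(x,\omega)$ be measurable, with $\int G(x,\omega)\mu(dx)=0$ and $\|G(\cdot,\omega)\|_{(s)}\le b$ for almost all $\omega$. If a probability measure $Q$ has density at most $e^s$ with respect to $\mu\times\pi$, then*
$$n\left|\int G\,dQ\right|\le b\Bigl(20+\frac{16n}sD(Q\|\mu\times\pi)\Bigr).$$

*Proof of Lemma 2.2.* We may take $b=1$. Put $G'=G1_{\{|G|\le6\}}$. For fixed $\omega$, (2.3) gives
$$\left(\int e^{\pm sG'/16}\,d\mu\right)^n\le\sum_{l\ge0}e^{s(l+1)/2}e^{-sl}\le e^s.$$
Take the $n$-th root, integrate over $\omega$, and apply (2.1). We obtain
$$\frac s{16}\left|\int G'\,dQ\right|\le D(Q\|\mu\times\pi)+\frac sn.$$
By (2.4) and the bound on the density, $n\int|G-G'|\,dQ\le4$. Lemma 2.2 is proved.

*Proof of the first inequality in (1.6).* Let $Q$ be a probability measure on $X^n\times X^n$ whose density with respect to $\mu^{2n}$ has two properties:

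- it is invariant under separate permutations of the $\xi$'s and of the $\eta$'s;
- the ratio of any two of its values is at most $e^{t/2}$.

We show that
$$|E_QY|\le5M_t.\tag{2.6}$$

Under $Q$, the conditional density of any group of variables given any disjoint group is at most $e^{t/2}$. Given $\eta=(\eta_1,\dots,\eta_n)$, the $\xi_i$ are exchangeable. By superadditivity, the conditional law of $\xi_1$ therefore has relative entropy at most $t/(2n)$ with respect to $\mu$. Consequently
$$\sum_{j=1}^nI(\xi_1;\eta_j\mid\eta_1,\dots,\eta_{j-1})=I(\xi_1;\eta)\le\frac t{2n}.$$
Choose $j\le\lceil n/2\rceil$ for which the $j$-th term is at most $t/n^2$. Let $\nu$ be the random conditional law of $(\xi_1,\eta_j)$ given $\eta_1,\dots,\eta_{j-1}$. Then
$$E_Q\,n^2I(\nu)\le t,\qquad E_QY=n^2E_Q\int h\,d\nu.$$

The density of $\nu$ is at most $e^{t/2}$. Given $\eta_1,\dots,\eta_{j-1}$ and $\xi_1$, the variables $\eta_j,\dots,\eta_n$ are exchangeable, and there are at least $n/2$ of them. Superadditivity gives $nD(\nu(\cdot|x)\|\mu)\le t$. In the same way $nD(\nu(\cdot|y)\|\mu)\le t$.

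Put $\theta=(1+n^2I(\nu)/t)^{-1}$. By convexity, both $\nu_1\times\nu_2$ and $\theta\nu+(1-\theta)\nu_1\times\nu_2$ are $t$-admissible. Hence $n^2|\int h\,d\nu|\le(1+2/\theta)M_t$. Since $E_Q\theta^{-1}\le2$, this proves (2.6).

Now let $0\le\psi\le e^{t/4}$ and $E\psi\le1$. Averaging $\psi$ over the permutations does not change $EY\psi$. After this averaging, (2.6) applies to the measure with density proportional to $1+\psi/9$. Also $|EY|\le M_t$, because $\mu\times\mu$ is admissible. Thus $|EY\psi|\lesssim M_t$. We apply this to $\psi=\varphi1_{\{Y>0\}}$ and $\psi=\varphi1_{\{Y<0\}}$, with $\varphi$ as in (1.1), and obtain $T_{t/4}(Y)\lesssim M_t$.

*Proof of the second inequality in (1.6).* Fix a $t$-admissible $\nu$ with density $f$ and marginal densities $f_1,f_2$. Put $s=56t$.

*Step 1. Reductions.* Take the Hoeffding decomposition
$$h(x,y)=h_0+h_1(x)+h_1(y)+h_2(x,y),\tag{2.7}$$
where $h_0$ is constant, $h_1$ is centred, and $h_2$ is centred in each variable. The four corresponding parts of $Y$ arise from $Y$ by conditional expectations and their differences. So each has norm at most $4T_{2s}(Y)$.

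The constant part needs no argument. The linear parts are handled by Lemma 2.2 with trivial $\Omega$ and $Q=\nu_1$ or $Q=\nu_2$. Thus we may assume that $h$ is centred in each variable and that $T_{2s}(Y)\le1$. We have to show that $n^2|\int h\,d\nu|\lesssim1$.

Replace each coordinate of a $\nu$-distributed pair, independently with probability $\frac12$, by a fresh $\mu$-distributed point. This divides $\int h\,d\nu$ by 4. It preserves (a), it preserves (b) by convexity, and it preserves (c) by data processing. So we may also assume that $f_1,f_2\ge\frac12$.

*Step 2. A stopping time determined by the kernel.* Put $v(y)=h(\cdot,y)$ and $S_k=\sum_{j\le k}v(\eta_j)$. For every $a\ge0$,
$$\|S_n\|_{(s)}\le a+e^sE\bigl[(|Y|-a)_+\mid\eta\bigr].$$
Therefore (1.1) gives
$$T_s(\|S_n\|_{(s)})\le T_{2s}(Y),\tag{2.8}$$
and Lemma 2.1 applies to the vectors $v(\eta_j)$.

Let $B=\{y:\|v(y)\|_{(s)}>6\}$. The law $\nu(\cdot|y)$ has density at most $2e^t$. By (b) and Lemma 2.2,
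$$n\left|\int h(x,y)\,\nu(dx|y)\right|\lesssim\|v(y)\|_{(s)}.$$
Together with (2.4), this yields
$$n^2\left|\int_{X\times B}h\,d\nu\right|\lesssim ne^t\int_B\|v(y)\|_{(s)}\,\mu(dy)\lesssim1.\tag{2.9}$$

It remains to treat $h'(x,y)=h(x,y)1_{\{y\notin B\}}$. Let $\tau$ be the first $k$ with $\|S_k'\|_{(s)}>2$, and $\tau=n$ if there is none. Then $\|S_\tau'\|_{(s)}\le8$ always, and $\mu^n(\tau<n)\le e^{-s}$.

Consider the following laws of $\eta$:
$$P_0=\nu_2^n,\qquad P_x=\nu(\cdot|x)^n.$$
Each has relative entropy at most $t$ with respect to $\mu^n$. By (2.1),
$$P_0(\tau<n)\le\tfrac14,\qquad P_x(\tau<n)\le\tfrac14.\tag{2.10}$$

Put $\bar v(x)=\int h'(x,y)\,\nu_2(dy)$. Wald's identity under $P_0$ gives $E_{P_0}S_\tau'=(E_{P_0}\tau)\bar v$. Hence $n\|\bar v\|_{(s)}\le16$, and Lemma 2.2 gives
$$n^2\left|\int\bar v\,d\nu_1\right|\lesssim1.\tag{2.11}$$
Define
$$G(x,\eta)=\sum_{j\le\tau}\bigl(h'(x,\eta_j)-\bar v(x)\bigr),\qquad w(x)=\int h'(x,y)\,\nu(dy|x)-\bar v(x).$$
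The function $G(\cdot,\eta)$ is centred with respect to $\mu$, and $\|G(\cdot,\eta)\|_{(s)}\le24$. In view of (2.9) and (2.11), it is enough to prove that
$$n^2\left|\int w\,d\nu_1\right|\lesssim1.\tag{2.12}$$

*Step 3. A stopping time determined by the likelihood ratio.* Put $d(x)=D(P_x\|P_0)$. Condition (c) states that
$$\int d(x)\,\nu_1(dx)=nI(\nu)\le t/n.\tag{2.13}$$
There is also a uniform bound. By (2.2),
$$\int f_2^{-1}\,d\mu=1+\int\frac{(f_2-1)^2}{f_2}\,d\mu\le1+\frac{4t}n.$$
So (b) and (2.1) give
$$d(x)=nD(\nu(\cdot|x)\|\mu)+n\int\log\frac1{f_2(y)}\,\nu(dy|x)\le6t.$$

The likelihood ratio of $P_x$ with respect to $P_0$ on the first $k$ coordinates is
$$L_k(x,\eta)=\prod_{j\le k}\frac{f(x,\eta_j)}{f_1(x)f_2(\eta_j)}.$$
Its factors are at most $4e^t$. Let $\sigma=\sigma(x,\eta)$ be the first $k$ with $L_k>e^{s/2}$, and $\sigma=n$ if there is none. Then
$$L_\sigma\le4e^{t+s/2},\qquad P_0(\sigma<n)\le e^{-s/2}P_x(\sigma<n).\tag{2.14}$$
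By (2.1), $P_x(\sigma<n)\le2(6t+1)/s\le\frac14$.

Let $Q_x$ be the probability measure with density $L_\sigma$ with respect to $P_0$. Under $Q_x$, the points $\eta_j$ are drawn from $\nu(\cdot|x)$ up to time $\sigma$, and from $\nu_2$ afterwards. Data processing gives $D(Q_x\|P_0)\le d(x)$. Given the past, the $j$-th summand of $G$ has mean $w(x)$ if $j\le\sigma$, and mean zero otherwise. Hence
$$E_{Q_x}G(x,\eta)=n\,a(x)w(x),\qquad\text{where }a(x)=\tfrac1nE_{P_x}\min(\sigma,\tau).\tag{2.15}$$
By (2.10) and the bound on $P_x(\sigma<n)$, we have $\frac12\le a(x)\le1$.

*Step 4. Removal of the factor $a(x)$.* Since $w$ may change sign, this factor has to be cancelled exactly. We show that doing so costs little entropy.

Put $a_0=\frac1nE_{P_0}\tau\in[\frac12,1]$ and $\delta(x)=\sup_A|P_x(A)-P_0(A)|$. By (2.14), $P_x(\sigma<n)\le2\delta(x)$. Therefore $|a(x)-a_0|\le3\delta(x)$. Pinsker's inequality and (2.13) give
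$$\int(a-a_0)^2\,d\nu_1\lesssim t/n.$$
Let $z=\int a^{-1}\,d\nu_1\in[1,2]$ and $u(x)=1/(za(x))$. Then $u$ is a probability density with respect to $\nu_1$, and
$$\tfrac12\le u\le2,\qquad\int(u-1)^2\,d\nu_1\le\int(a^{-1}-a_0^{-1})^2\,d\nu_1\lesssim t/n.$$
By (2.2),
$$\Phi(uf_1)=u\Phi(f_1)+f_1\Phi(u)+(u-1)(f_1-1)\le6\Phi(f_1)+2f_1(u-1)^2.$$
Integration with respect to $\mu$ shows that $D(u\nu_1\|\mu)\lesssim t/n$.

Define $Q(dx,d\eta)=u(x)\,\nu_1(dx)\,Q_x(d\eta)$. Its density with respect to $\mu\times P_0$ is
$$uf_1L_\sigma\le8e^{2t+s/2}\le e^s.$$
By the chain rule and (2.13),
$$D(Q\|\mu\times P_0)\le D(u\nu_1\|\mu)+2\int d(x)\,\nu_1(dx)\lesssim t/n.$$
Lemma 2.2 with $\pi=P_0$ gives $n|\int G\,dQ|\lesssim1$. On the other hand, $\int G\,dQ=\frac nz\int w\,d\nu_1$ by (2.15). This proves (2.12), and with it (1.6).

*Proof of (1.7).* By (1.6), $M_p\lesssim T_{112p}(Y)\le e^{112}\|Y\|_p$. For independent centred real variables $W_i$ and $p\ge2$, symmetrization gives
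$$\sum E|W_i|^p\le E\Bigl(\sum W_i^2\Bigr)^{p/2}\le2^pE\Bigl|\sum W_i\Bigr|^p.$$
We apply this, given $\eta$, to the row sums $\sum_jh(\xi_i,\eta_j)$ minus their conditional mean $E(Y|\eta)/n$. It follows that $R_p\lesssim\|Y\|_p$.

For the upper bound take $s=t/8$, and first let $h$ be centred in each variable. Apply (2.5), after rescaling, to the sum of the rows given $\eta$. Then apply it to the vectors $v(\eta_j)$ and use (2.8). We get
$$\|Y\|_p\lesssim\frac pt\Bigl((E\|S_n\|_{(s)}^p)^{1/p}+R_p\Bigr)\lesssim\Bigl(\frac pt\Bigr)^2\Bigl(T_{t/4}(Y)+(nE\|v(\eta_1)\|_{(s)}^p)^{1/p}+R_p\Bigr).$$
The middle term is at most $e^{s/p}R_p$.

For general $h$ use (2.7). The linear parts need only one application of (2.5). Each part of the decomposition has tail average and row term at most four times those of $h$. Hence
$$\|Y\|_p\lesssim(p/t)^2\bigl(T_{t/4}(Y)+R_p\bigr),$$
and (1.6) completes the argument. Theorem 1A is proved.

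*Remark.* The conditioning used for the first inequality of (1.6) is the pinning, or correlation rounding, method of Montanari [13] and Raghavendra and Tan [14]. It was applied to mean-field approximation in [5]. Drawing many points conditionally independently around one point, as under $P_x$, is familiar from entropy proofs of Sidorenko-type inequalities [9]. That construction alone controls entropy only on average, which is not enough for a tail estimate. The two stopping times and Step 4 serve to overcome this.

## 3. The proof of Theorems 1 and 2.

*Proof of Theorem 1.* Let $\|\cdot\|$ denote either $T_t$ or an $L_p$-norm. We show that $\|U\|\asymp\|Y\|$.

The sum of the first $k$ rows of $Y$ equals
$$E(Y\mid\xi_1,\dots,\xi_k,\eta)-(1-k/n)E(Y\mid\eta).$$
A similar identity holds for columns. So the sum over any subrectangle has norm at most $4\|Y\|$. The statistic $U$ is four times the average of $\sum_{i\in J,\,j\notin J}h(\xi_i,\xi_j)$ over all $J\subset\{1,\dots,n\}$. Each of these sums is distributed as a subrectangle of $Y$. Thus $\|U\|\le16\|Y\|$.

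In the other direction we use the decoupling inequality of de la Peña [3]. For symmetric integrable $h$ and every convex non-decreasing function $\Psi$ it states that
$$E\Psi\Bigl(\Bigl|\sum_{i\ne j}h(\xi_i,\eta_j)\Bigr|\Bigr)\le E\Psi(C|U|).$$
By (1.1), the sum on the left has norm at most $C\|U\|$ for both kinds of norm. Furthermore,
$$(n-1)Y=\sum_{r=0}^{n-1}\ \sum_{j\not\equiv i+r\ (\mathrm{mod}\ n)}h(\xi_i,\eta_j),$$
and each inner sum is distributed as $\sum_{i\ne j}h(\xi_i,\eta_j)$. Hence $\|Y\|\lesssim\|U\|$.

Relations (1.2) and (1.3) now follow from Theorem 1A. If $R_{2p}\le AM_p$, then (1.7) gives
$$\|U\|_{2p}\lesssim(1+A)M_p\lesssim(1+A)\|U\|_p.$$
The last assertion follows from the Paley–Zygmund inequality
$$P\bigl(|U|\ge\tfrac12\|U\|_p\bigr)\ge\tfrac14\bigl(\|U\|_p/\|U\|_{2p}\bigr)^{2p}.\tag{3.1}$$
Theorem 1 is proved.

For Theorem 2 put $\ell_p(\lambda)=p/\log(1+p/\lambda)$. This function increases in both $p$ and $\lambda$, and $\ell_p(A\lambda)\le A\ell_p(\lambda)$ for $A\ge1$.

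**Lemma 3.1.** *If $h=1_\Gamma$, then $M_t\lesssim N_{6t}$ for all $t\ge1$.*

*Proof of Lemma 3.1.* Let $\nu$ be $t$-admissible, and write $N=N_{6t}$. Partition $X$ into the sets
$$A_0=\{f_1\le e^2\},\qquad A_i=\{e^{2^i}<f_1\le e^{2^{i+1}}\}\quad(i\ge1,\ 2^i<t).$$
Define $B_j$ in the same way with $f_2$. Put
$$k_0=n,\qquad k_i=\min(n,\lceil t2^{-i}\rceil)\ \ (i\ge1),\qquad m_i=n\nu_1(A_i).$$
For $i\ge1$ we have $\Phi(f_1)\ge2^{i-1}f_1$ on $A_i$. Hence $\sum_{i\ge1}2^im_i\le2t$, and
$$\sum_{i\ge0}m_i/k_i\lesssim1.\tag{3.2}$$

Let $w_0=e^2$, and $w_i=m_i/k_i+e^{-2^i}$ for $i\ge1$. Then $\sum w_i\lesssim1$. The function $nf_11_{A_i}/(w_ik_i)$ has integral at most 1. It is bounded by $(n/k_i)e^{6t/k_i}$, because $2^ik_i\le2t$ for $i\ge1$. So it lies below a probability density with the same bound. With the analogous weights $w_j'$ for $f_2$ we obtain
$$n^2(\nu_1\times\nu_2)\bigl(\Gamma\cap(A_i\times B_j)\bigr)\le w_iw_j'\,\lambda_{6t}(k_i,k_j).\tag{3.3}$$

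Let $F$ be the union of the sets $\Gamma\cap(A_i\times B_j)$ with $k_ik_j>N$, and put $\lambda=n^2(\nu_1\times\nu_2)(F)$. For these pairs $\ell_{6t}(\lambda_{6t}(k_i,k_j))\le N$. If $\lambda=0$, then $\nu(F)=0$. Otherwise (3.3) gives $\ell_t(\lambda)\lesssim N$. Apply (2.1) with $\pi=\nu_1\times\nu_2$ and $g=1_F\log(1+t/\lambda)$. By (c),
$$n^2\nu(F)\le2\ell_t(\lambda)\lesssim N.$$

For the remaining pairs we use (b). Let $j\ge1$ and $B=\{f_2>e^{2^j}\}$. Then $e^{2^j}\mu(B)\le\nu_2(B)\le t/n$. So (2.1) with $\pi=\mu$ and $g=2^j1_B$ gives $2^j\nu(B|x)\le2t/n$. Thus
$$n\,\nu\Bigl(\bigcup_{j'\ge j}B_{j'}\Bigm|x\Bigr)\le2k_j,$$
and this is also true for $j=0$. For each $i$, apply it with the smallest $j$ such that $k_ik_j\le N$, if there is one. The remaining pairs then contribute at most $2N\sum_im_i/k_i$ to $n^2\nu(\Gamma)$. By (3.2), Lemma 3.1 is proved.

**Lemma 3.2.** *If $h=1_\Gamma$, then $N_p\lesssim1+\|Y\|_p$ for all $p\ge2$.*

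*Proof of Lemma 3.2.* Fix $k$, $l$ and densities $\varphi,\psi$ allowed in the definition of $\lambda_p(k,l)$. Put
$$b=\int_\Gamma\varphi(x)\psi(y)\,\mu(dx)\mu(dy),\qquad\lambda=klb,\qquad k'=\lceil k/8\rceil,\qquad l'=\lceil l/8\rceil.$$
We may assume that $b>0$.

Mark each $\xi_i$ independently with probability $\frac kne^{-p/k}\varphi(\xi_i)$. The number of marked points is binomial with mean $ke^{-p/k}$. It is at least $k'$ with probability at least $e^{-Cp}$. For $k>p$ this follows from the Paley–Zygmund inequality. For $k\le p$, take $k$ disjoint groups of $\lfloor n/k\rfloor$ indices, and note that each contains a marked point with probability at least $ce^{-p/k}$.

Mark the $\eta_j$ similarly. Given the marks, the marked points are independent with densities $\varphi$ and $\psi$. Hence $\|Y\|_p\gtrsim\|Z\|_p$, where $Z$ is the number of edges between $k'$ points of density $\varphi$ and $l'$ points of density $\psi$.

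We have to show that $r_0=\min(kl,\ell_p(\lambda))$ satisfies $r_0\lesssim1+\|Z\|_p$. If $\lambda\ge p$, then $r_0\lesssim\lambda\le64EZ$. So let $\lambda<p$ and $r_0\ge64$. Choose an integer $r\in[r_0/256,r_0/64]$ which is either at most $k'$ or a multiple of $k'$. Then $r\le\min(p,k'l')$. We claim that
$$EZ^r1_{\{Z\ge r\}}\ge(k'l'b/e)^r.\tag{3.4}$$

Let $d_1,\dots,d_{k'}$ be the degrees of the points of the first group. They are conditionally i.i.d. given the second group. We write $(d)_a$ for the falling factorial and use $(d)_a\ge(d/e)^a$ for $a\le d$.

If $r\le k'$, then $Z^r1_{\{Z\ge r\}}$ is at least the sum of $d_{i_1}\cdots d_{i_r}$ over distinct indices. By Jensen's inequality, this sum has mean at least $(k')_r(l'b)^r$.

If $r=ak'$, then $Z^r1_{\{Z\ge r\}}\ge(k')^r\prod_i(d_i)_a$. Two applications of Jensen's inequality give
$$E\prod_i(d_i)_a\ge\bigl(E(d_1)_a\bigr)^{k'}\ge\bigl((l')_ab^a\bigr)^{k'}.$$

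This proves (3.4) in both cases. Since $r\le p$ and $r\log(p/\lambda)\le p$, it follows that
$$\|Z\|_p\ge r\Bigl(\frac\lambda{64er}\Bigr)^{r/p}\gtrsim r.$$
Taking the supremum over $\varphi,\psi,k,l$ proves Lemma 3.2.

*Proof of Theorem 2.* Relation (1.4) follows from the two lemmas, from (1.7) with $t=p/6$, and from $\|U\|_p\asymp\|Y\|_p$.

Now let all sections of $\Gamma$ have measure $\rho$. Let $V$ be binomial with parameters $n^2$ and $\rho$. It is the sum of $n$ independent non-negative variables, each distributed as a row sum, so $R_q\le\|V\|_q$ for $q\ge1$. With $\theta=\log(1+q/(n^2\rho))$ we have $Ee^{\theta V}\le e^q$. Since $x^q\le(q/(e\theta))^qe^{\theta x}$ for $x\ge0$, this gives
$$\|V\|_q\le\min\bigl(n^2,\ell_q(n^2\rho)\bigr).$$
Also $\lambda_p(n,n)\ge n^2\rho$. Therefore $R_p\le N_p$ and $R_{2p}\le2N_p$.

By (1.7) and Lemma 3.1,
$$\|U\|_{2p}\lesssim M_{p/6}+R_{2p}\lesssim N_p.$$
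Markov's inequality gives the first estimate in (1.5). If $N_p\ge C$, then $\|U\|_p\gtrsim N_p$ by Lemma 3.2, and the second estimate follows from (3.1). Theorem 2 is proved.
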